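\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}_0}
\newcommand{\eps}{\varepsilon}

\title{Removing Points from Extensible Equal-Weight Quadrature:\\
Sharp Sobolev and Stein Discrepancy Rates on Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equally weighted point set that grows one point at a time cannot keep its integration error below order $1/n$, however smooth the integrands are. Work on Stein Point MCMC proposed discarding earlier points, and left open what this can achieve. We answer the question for kernel discrepancies of Sobolev order $s>d\ge2$, $(d,s)\ne(2,3)$, which include kernel Stein discrepancies. The target has a density bounded above and away from zero on a bounded convex domain or a closed connected manifold of dimension $d$. If $r$ points may be replaced at each step, the optimal root mean square error has order
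\[
n^{-s/d}+n^{-1}(1+r)^{-\alpha},\qquad \alpha=\min\{s/d,\ s-(d+1)/2\}.
\]
One scheme attains this order at every $n$, and no scheme improves on it at two consecutive values of $n$. In particular, for $d\ge3$, order $n^{1-d/s}$ replacements per step are necessary and sufficient to match the best quadrature rules at every sample size, and a deterministic scheme does so. The schemes use local moments of the target. They imitate fractional weights by small displacements of points along a branching network.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many computations in Bayesian statistics replace a probability measure $P$ on a $d$-dimensional space $\X$ by $n$ equally weighted points. Two properties of these points are desirable. They should be accurate, and for integrands with $s$ square-integrable derivatives the benchmark is a worst-case error of order $n^{-s/d}$. They should also be \emph{extensible}, so that work done at the first $n$ points is kept when $n$ increases.

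When $s>d$ the two properties conflict. The sums of an integrand over $n$ and $n+1$ terms of a sequence differ by a single function value, so the two worst-case errors cannot both be $o(1/n)$. This observation is due to Sobol'; see \cite{Owen}.

Stein Points \cite{Chen18} and Stein Point MCMC \cite{Chen19} are extensible and hence subject to this barrier. Remarks 3 and 4 of \cite{Chen19} suggest two relaxations. One discards bad points as the algorithm runs, and the other re-optimises all points once $n$ is known. The experiments in that work found no benefit from occasional discarding, and neither relaxation was analysed. Between them lies a quantitative question: \emph{how accurate can a growing point set be if $r$ of its points may be replaced whenever one is added?} The closest earlier work falls into four groups.

\begin{itemize}
\item \textbf{Extensible Rules.} Owen \cite{Owen} showed that an equally weighted sequence can attain an optimal rate faster than $1/n$ only at sample sizes that grow geometrically. Hickernell, Kritzer, Kuo and Nuyens \cite{HKKN} obtained higher-order rates at every $n$ by giving up equal weights. Replacement of nodes in rules with unequal weights is studied in \cite{BS}.

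\item \textbf{Designs and Optimised Point Sets.} Spherical designs of optimal size \cite{BRV} attain the rate $n^{-s/d}$ with equal weights \cite{BSSW}. Stationary points of a kernel discrepancy also have fast integration rates \cite{Stationary}. These sets are constructed separately for each $n$, and consecutive sets need not share a point.

\item \textbf{Thinning.} Online thinning \cite{DFGR}, kernel thinning \cite{DM} and Stein kernel thinning \cite{LDM} improve on the Monte Carlo rate. Their equal-weight guarantees reach order $1/n$, up to logarithms, in favourable cases.

\item \textbf{Discrepancy with Recourse.} Gupta et al.\ \cite{Gupta} allow earlier decisions to be revised in online vector balancing. They keep the unnormalised error polylogarithmic in the time horizon. To pass the $1/n$ barrier, that error must tend to zero.
\end{itemize}

A simple way to use the budget is to keep a block of $r$ points and rebuild it as an optimal set at every step. That block has an error of order $r^{1-s/d}/n$ once it is weighted by $r/n$. This argument reaches the benchmark only when a fixed fraction of all points is replaced at every step. We show that far fewer replacements are needed. For densities bounded above and away from zero on a bounded convex domain or closed connected manifold, and for $s>d\ge2$ with $(d,s)\ne(2,3)$, we prove the following.

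\begin{itemize}
\item The optimal error with $r$ removals per step has order $n^{-s/d}+n^{-1}(1+r)^{-\alpha}$. The upper and lower bounds agree up to constants that depend on neither $n$ nor $r$.

\item For $d\ge3$, and for $d=2$ with $s>3$, the exponent is $\alpha=s/d$. This improves on block rebuilding by a factor of $r$. The benchmark is met at every $n$ with order $n^{1-d/s}$ removals per step, and not with fewer.

\item For $d=2$ and $2<s<3$ the exponent drops to $\alpha=s-3/2$. The cause is that the number of points in a region is an integer.

\item The results apply to kernel Stein discrepancies with a Mat\'ern base kernel, for smooth targets on smooth convex domains. With an inverse multiquadric base kernel, the exponents of $n$ and $r$ in the upper bound can be taken arbitrarily large.
\end{itemize}

The lower bound holds for every algorithm. The upper bound is attained by a new construction, and is not a statement about the greedy rule of \cite{Chen19}.

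Section \ref{sec:background} gives the setting and Section \ref{sec:method} describes the construction. The theorems are stated in Section \ref{sec:theory}, and Section \ref{sec:conclusion} concludes. The proofs are in Appendix \ref{sec:supp}.

\section{Background}
\label{sec:background}

\subsection{Discrepancy and Stein Kernels}

A \emph{point set} is a finite multiset in $\X$. Let $\K$ be a reproducing kernel Hilbert space of $P$-integrable functions on $\X$, and write $P(f)=\int f\,\mathrm dP$. The discrepancy of a point set $X$ of size $n$ is
\[
D(X)=\sup_{\|f\|_{\K}\le1}\Big|\frac1n\sum_{x\in X}f(x)-P(f)\Big| .
\]
We use three assumptions. In them $H^s$ denotes the Sobolev space $H^s(\R^d)$ when $\X$ is a domain and $H^s(\X)$ when $\X$ is a manifold. The order $s$ need not be an integer.

\begin{itemize}
\item[(P)] $\X$ is a bounded open convex subset of $\R^d$, or a smooth closed connected Riemannian manifold of dimension $d$. The density $p$ of $P$ lies between two positive constants.
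\item[(K1)] Every $f\in\K$ is the restriction to $\X$ of a function with $H^s$ norm at most $C\|f\|_{\K}$.
\item[(K2)] There is an open (coordinate) ball $U$ with closure in $\X$ such that every $f\in C_c^\infty(U)$ differs by a constant from an element of $\K$ of norm at most $C\|f\|_{H^s}$.
\end{itemize}

A Mat\'ern kernel whose space is $H^s$ satisfies (K1) and (K2). The kernel Stein discrepancy \cite{GM,OGC} arises when $\K$ is the image, under the operator $u\mapsto p^{-1}\nabla\cdot(pu)$, of the vector fields with components in the space of a base kernel $k$. On a bounded domain we multiply the base kernel by a factor that vanishes on the boundary, as in \cite{OCBG}. Then $P(f)=0$ for all $f\in\K$.

\begin{proposition}[Stein Kernels of Sobolev Order]
\label{prop:stein}
Let $\X\subset\R^d$ be bounded, open and convex with smooth boundary, let $p\in C^\infty(\overline\X)$ be positive on $\overline\X$, and let $s>d/2$. Let $w\in C^\infty(\overline\X)$ be positive in $\X$, with $w=0$ and $\nabla w\ne0$ on $\partial\X$. Take $k(x,y)=w(x)k_1(x,y)w(y)$ as the base kernel.
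If $k_1$ is a Mat\'ern kernel with space $H^{s+1}$, then (K1) and (K2) hold. If $k_1$ is an inverse multiquadric kernel, then (K1) holds for every $s$.
\end{proposition}

\subsection{Sequences, Sets and Removal}

A \emph{scheme} is a possibly random sequence of point sets $X_1,X_2,\dots$ with $|X_n|=n$. Its number of \emph{removals} at step $n$ is
\[
r_n=|X_n\setminus X_{n+1}|,
\]
counted with multiplicity. Thus step $n$ discards $r_n$ points and inserts $r_n+1$. Moving a point by any distance counts as one removal. Ordinary sequences have $r_n=0$, and allowing $r_n=n$ imposes no restriction. We write
\begin{equation}
\label{eq:exponents}
\sigma=\frac sd,\qquad \beta=s-\frac{d+1}2,\qquad \alpha=\min\{\sigma,\beta\},\qquad \theta=\frac{\sigma-1}{\alpha}.
\end{equation}
When $s>d\ge2$ we have $\beta>\sigma$, except that $\beta<\sigma$ for $d=2$, $s<3$, and $\beta=\sigma$ for $(d,s)=(2,3)$.

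\section{Methodology}
\label{sec:method}

The scheme follows a fixed background sequence and keeps some of its points displaced so as to cancel its error. This section describes the construction. Its parameters are fixed in Appendix \ref{ap:upper}.

\subsection{Cells and Imbalances}
\label{subsec:cells}

Split $\X$ repeatedly into two parts of equal probability. Level $l$ then has $2^l$ \emph{cells}, each of probability $2^{-l}$. Write $P_Q$ for $P$ conditioned on a cell $Q$. The background sequence $y_1,y_2,\dots$ visits the cells in van der Corput order:
\begin{equation}
\label{eq:vdc}
y_i \text{ and } y_{i'} \text{ lie in the same cell of level } l
\quad\Longleftrightarrow\quad i\equiv i' \pmod{2^l}.
\end{equation}
At time $n$, let $N_Q$ be the number of indices $i\le n$ with $y_i\in Q$, and define the error in $Q$ by
\[
\Lambda_Q=\sum_{i\le n:\,y_i\in Q}\delta_{y_i}-N_QP_Q .
\]
If $Q'$ and $Q''$ are the children of $Q$, then
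\begin{equation}
\label{eq:haar}
\Lambda_Q=\Lambda_{Q'}+\Lambda_{Q''}+H_Q,\qquad
H_Q=\tfrac12(N_{Q'}-N_{Q''})(P_{Q'}-P_{Q''}).
\end{equation}
We call $H_Q$ the \emph{imbalance} of $Q$. By \eqref{eq:vdc}, $|N_{Q'}-N_{Q''}|\le1$. A new point changes only one imbalance at each level.

\subsection{Displacement in Place of Weights}

Cancelling an imbalance means transferring half a point of mass from one child to the other. Small displacements of a bounded number of nearby points can imitate the transfer of a fractional mass over a short distance, exactly for all polynomials of degree less than $s$. A chain of such transfers carries the mass along a path.

We arrange the paths as a tree. A few long branches carry large masses and are divided finely. Many short branches carry small masses and need only a few points each. With $m$ displaced points, the shortest branches contribute an error of order $m^{-\sigma}$ and the longest an error of order $m^{-\beta}$, relative to the scale of the cell. These are the two exponents in \eqref{eq:exponents}.

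The tree is the dyadic network used in branched transport \cite{Xia}. Correcting moments by perturbing points is familiar from the theory of designs \cite{SZ}.

\subsection{The Scheme}
\label{subsec:scheme}

Time is divided into \emph{epochs}. Epoch $L\ge1$ starts at time $n_L$, a constant multiple of $2^L$. When $y_n$ arrives in epoch $L$, the scheme does the following.
\begin{enumerate}
\item Insert $y_n$.
\item For each cell $Q\ni y_n$ of level less than $L$, undo the displacements that belong to $Q$ and make new ones that approximately cancel $H_Q$.
\item For both children $Q$ of the cell of level $L-1$ that contains $y_n$, undo any displacements that belong to $Q$ and make new ones that cancel the polynomial moments of $\Lambda_Q$.
\end{enumerate}
Different cells use disjoint sets of points. Only the net change over the three steps counts towards the removals.

Under a fixed budget $r$, the last affordable epoch continues for ever. The background points inside each small cell are then drawn by a self-correcting sampler, which stops their errors from accumulating.

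\begin{remark}[Access to the target]
The construction uses medians and polynomial moments of $P$ on cells. Suppose that $\X$ is a convex domain, that an unnormalised density in $C^{\lceil s\rceil}(\overline\X)$ can be evaluated, and that a large horizon $N$ is known. Piecewise polynomial interpolation from $O(N)$ evaluations gives a density within $O(N^{-s/d})$ of $p$ in the uniform norm. Running the scheme for that density preserves the bounds below for all $n\le N$.
\end{remark}

\section{Theoretical Results}
\label{sec:theory}

Constants $c,C>0$ may depend on $\X$, $P$, $\K$ and $s$. They do not depend on $n$ or $r$. The first result concerns a single step, so it applies to every realisation of every algorithm.

\begin{theorem}[Lower Bound]
\label{thm:lower}
Assume (P) and (K2), with $d\ge1$ and $s>1+d/2$. Let $X$ and $X'$ be point sets of sizes $n$ and $n+1$ with $|X\setminus X'|\le r$. Then
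\[
\max\{D(X),D(X')\}\ \ge\ c\left(n^{-s/d}+\frac{(1+r)^{-\alpha}}{n}\right).
\]
\end{theorem}

The main result is that this bound is attained.

\begin{theorem}[Upper Bound]
\label{thm:upper}
Assume (P) and (K1), with $s>d\ge2$ and $(d,s)\ne(2,3)$.
\begin{itemize}
\item[(a)] For each $\eps\in(0,\theta]$ there is a deterministic scheme such that, for all $n$,
\[
r_n\le C_\eps n^{\eps},\qquad D(X_n)\le C_\eps n^{-1-\alpha\eps}.
\]
\item[(b)] For each integer $r\ge0$ there is a random scheme such that $r_n\le r$ always holds and, for all $n$,
\[
\big(\E[D(X_n)^2]\big)^{1/2}\ \le\ C\left(n^{-s/d}+\frac{(1+r)^{-\alpha}}{n}\right).
\]
\end{itemize}
\end{theorem}

\begin{corollary}[The Cost of Optimality at Every Size]
\label{cor:threshold}
Assume (K2) and the hypotheses of Theorem \ref{thm:upper}. There is a deterministic scheme with $D(X_n)=O(n^{-s/d})$ and $r_n=O(n^\theta)$. Every scheme with $\E[D(X_n)]=O(n^{-s/d})$ has $\liminf_n n^{-\theta}\E[r_n]>0$. Here
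\[
\theta=\frac{s-2}{2s-3}\quad\text{if } d=2 \text{ and } s<3,
\qquad\text{and}\qquad \theta=1-\frac ds\quad\text{otherwise}.
\]
\end{corollary}

\begin{proof}
Take $\eps=\theta$ in Theorem \ref{thm:upper}(a) and note that $1+\alpha\theta=s/d$. Conversely, Jensen's inequality and Theorem \ref{thm:lower} give $(1+\E[r_n])^{-\alpha}\le\E[(1+r_n)^{-\alpha}]=O(n^{1-\sigma})$.
\end{proof}

For example, when $d=3$ and $s=6$, an error of order $n^{-2}$ at every size costs order $\sqrt n$ removals per step. A bounded number of removals per step cannot improve on the order $1/n$. The same holds for a bounded average number, since at least half of the steps then use at most twice the average.

\begin{remark}[Signs in place of weights]
The difference of two consecutive point sets is a quadrature rule for $P$ with all weights equal to $+1$ or $-1$. By Theorem \ref{thm:upper}(a), such a rule with at most $m$ nodes can have error $O(m^{-\alpha})$. For $s>d\ge3$ this is the order that is optimal with arbitrary real weights.
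\end{remark}

\begin{remark}[The inverse multiquadric kernel]
Let $d\ge2$ and take the inverse multiquadric Stein kernel of Proposition \ref{prop:stein}. For every $a>0$, Theorem \ref{thm:upper}(b) with large $s$ gives a scheme with root mean square discrepancy at most $C_a(n^{-a}+n^{-1}(1+r)^{-a})$.
\end{remark}

\begin{remark}[One dimension and mixed smoothness]
For $d=1$ and $s>3/2$, Theorem \ref{thm:lower} has $\alpha=s-1$. The rate $n^{-s}$ then requires a fixed fraction of the points to be replaced at every large step. Spaces of dominating mixed smoothness $s$ on the unit cube contain the functions of one coordinate. Hence the higher-order quasi-Monte Carlo rate $n^{-s}(\log n)^{O(1)}$ requires at least $n/(\log n)^{O(1)}$ removals per step.
\end{remark}

Finally, the lower bound on the density cannot simply be dropped. For targets on $\R^d$ with a Lipschitz score, equal weights already rule out higher-order rates in the Mat\'ern discrepancy.

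\begin{proposition}[Tails]
\label{prop:tails}
Let $p$ be a positive density on $\R^d$ with $\nabla\log p$ Lipschitz, and let $\K=H^s(\R^d)$ with $s>d/2$. For all large $n$, every point set $X$ of size $n$ has $D(X)\ge c\,n^{-1}(\log n)^{-(2s+d)/4}$.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

For the targets and discrepancies considered here, we have determined how much accuracy a growing equal-weight point set gains from a given number of removals. Replacing a polynomially small fraction of the points at each step is enough to match the best quadrature rules at every sample size.

Several questions remain. We have not determined the exact order at $(d,s)=(2,3)$, or the sharp dependence on $r$ for analytic kernels. The constants are not controlled as the dimension grows, and the scheme has not been tested numerically. It would be useful to know whether the same rates can be reached by an algorithm that, like Stein Point MCMC, uses only Markov chain proposals and evaluations of the discrepancy.

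\appendix
\section{Supplementary Material}
\label{sec:supp}

Section \ref{ap:lower} proves Theorem \ref{thm:lower}. Section \ref{ap:upper} proves Theorem \ref{thm:upper} on convex domains, and Section \ref{ap:manifold} gives the changes needed on manifolds. Section \ref{ap:props} proves the two propositions.

\subsection{Proof of Theorem \ref{thm:lower}}
\label{ap:lower}

We work in the coordinates of $U$, which is centred at $0$. Suppose that a smooth function $f$ has support of volume at most $V$, and that $|\partial^\mu f|\le Ah^{-|\mu|}$ for $|\mu|\le\lceil s\rceil$, where $h\le1$. Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives
\begin{equation}
\label{eq:interp}
\|f\|_{H^s}\le CAV^{1/2}h^{-s}.
\end{equation}
Put $\nu=\sum_{x\in X'}\delta_x-\sum_{x\in X}\delta_x$. This measure is integer-valued, has total mass one, and has at most $M=2r+1$ atoms. By (K2),
\begin{equation}
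\label{eq:difference}
|\nu(f)-P(f)|\le Cn\max\{D(X),D(X')\}\,\|f\|_{H^s}\qquad\text{for } f\in C_c^\infty(U).
\end{equation}

\paragraph{Bound with exponent $\sigma$:}
This is Bakhvalov's argument; see \cite{Novak}. Divide a fixed cube in $U$ into between $2M$ and $CM$ equal subcubes. Place a bump of height one in each subcube whose interior contains no atom. The sum $f$ of these bumps satisfies $\nu(f)=0$ and $P(f)\ge c$, and $\|f\|_{H^s}\le CM^{\sigma}$ by \eqref{eq:interp}. So the maximum in \eqref{eq:difference} is at least $cM^{-\sigma}/n$. The same construction for the $n$ points of $X$ gives $D(X)\ge cn^{-\sigma}$.

\paragraph{A Lipschitz witness:}
Fix $R\le1$ with $\overline B(0,2R)\subset U$ and $P(B(0,R))\le\frac12$. Since $\nu$ is integer-valued, the function $e(t)=(\nu-P)(\overline B(0,t))$ satisfies
\[
|e(t)|\ge P(B(0,R/2))>0\qquad\text{for } t\in[R/2,R].
\]
Divide $[R/2,R]$ into $2M$ equal intervals. At least $M$ of them have no radius of an atom in their interior. On each such interior, $e$ is continuous and so has constant sign. Place there a smooth bump of height one with that sign, and let $\phi$ be the sum of these bumps.

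Set $F(x)=\int_{|x|}^\infty\phi(t)\,\mathrm dt$. Then $F$ is smooth, $1$-Lipschitz and supported in $\overline B(0,R)$, and $|\partial^\mu F|\le CM^{|\mu|-1}$ for $1\le|\mu|\le\lceil s\rceil$. By Fubini's theorem,
\[
(\nu-P)(F)=\int\phi(t)e(t)\,\mathrm dt\ge c_*,
\]
where $c_*>0$ does not depend on $\nu$ or $M$.

\paragraph{Bound with exponent $\beta$:}
We now smooth $F$ away from the atoms. Let $j_0$ be a constant, chosen below, and let $j_1=\max\{j_0,\lceil\log_2M\rceil\}$. For $j_0\le j<j_1$, let $F_j$ be the mollification of $F$ at radius $2^{-j}$, and put $F_{j_1}=F$. The differences $G_j=F_{j+1}-F_j$ satisfy
\[
|\partial^\mu G_j|\le C2^{j(|\mu|-1)}\qquad\text{for } 0\le|\mu|\le\lceil s\rceil .
\]
Let $\chi_j$ be the mollification at radius $2^{-j}$ of the indicator of the $2^{-j}$-neighbourhood of the atoms. It takes values in $[0,1]$, equals one at the atoms, has support of volume at most $CM2^{-jd}$, and satisfies $|\partial^\mu\chi_j|\le C2^{j|\mu|}$. Define
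\[
f=F_{j_0}+\sum_{j=j_0}^{j_1-1}\chi_jG_j .
\]
Then $f=F$ at the atoms and $\|f-F\|_\infty\le\sum_j\|G_j\|_\infty\le3\cdot2^{-j_0}$. Choose $j_0$ so that this is less than $\min\{c_*/2,R\}$. Then $f\in C_c^\infty(U)$ and $(\nu-P)(f)\ge c_*/2$. Since $s>1+d/2$, \eqref{eq:interp} gives
\[
\|f\|_{H^s}\le C+CM^{1/2}\sum_{j=j_0}^{j_1-1}2^{j(s-1-d/2)}\le CM^{\beta}.
\]
So the maximum in \eqref{eq:difference} is at least $cM^{-\beta}/n$. The three bounds together prove the theorem. \qed

\subsection{Proof of Theorem \ref{thm:upper} on Convex Domains}
\label{ap:upper}

Write $\rho_l=2^{-l/d}$. A descendant of a cell has \emph{depth} $a$ if its level exceeds that of the cell by $a$. All constants in this section are uniform over cells.

\begin{lemma}[Cells]
\label{lem:cells}
There is a bi-Lipschitz map $T:(0,1)^d\to\X$ for which the cells can be chosen as follows. Each cell $Q$ of level $l$ is the image of a box with sides comparable to $\rho_l$. If $z_Q$ is the image of the centre of that box, then $B(z_Q,c_0\rho_l)\subset Q\subset B(z_Q,C_0\rho_l)$.
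\end{lemma}

\begin{proof}
Radial rescaling about interior points gives a bi-Lipschitz map $T$ from the cube onto $\X$. The pull-back of $P$ has a density whose upper and lower bounds have some finite ratio $\Gamma$. Split each box across its longest side into two boxes of equal mass. Each part keeps at least a fraction $1/(2\Gamma)$ of that side. By induction, the ratio of longest to shortest side never exceeds $2\Gamma$. A box of level $l$ has volume comparable to $2^{-l}$, so its sides are comparable to $\rho_l$. The inclusions follow from the bi-Lipschitz bounds and invariance of domain.
\end{proof}

Let $B_Q=B(z_Q,C_1\rho_l)$, where $C_1=2C_0/(1-2^{-1/d})$. This ball contains the balls of all descendants of $Q$, and also the $C_0\rho_l$-neighbourhood of $Q$. The balls of one level have bounded overlap, because their inner balls are disjoint.

Let $|f|_{s,B}$ be the Sobolev seminorm of order $s$ on $B$, taken to be the Slobodeckij seminorm when $s$ is not an integer. For a cell $Q$ of level $l$ and $f\in H^s_{\mathrm{loc}}(\R^d)$, put
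\[
[f]_Q=\rho_l\sup_{B_Q}|\nabla f|,\qquad \{f\}_Q=\rho_l^{\,s-d/2}|f|_{s,B_Q}.
\]
Both are finite, since $s>d\ge1+d/2$. For a linear functional $\lambda$, let $\|\lambda\|_Q$ be the least $A$ such that $|\lambda(f)|\le A([f]_Q+\{f\}_Q)$ for all $f$. If this is finite, then $\lambda$ annihilates constants.

Let $\Pi$ be the space of polynomials of degree less than $s$. The Bramble--Hilbert lemma \cite{DS} states that, on a fixed ball, the $H^s$ distance from $f$ to $\Pi$ is at most a constant times the seminorm of $f$. By Sobolev embedding and scaling, there is therefore $\pi\in\Pi$ with
\begin{equation}
\label{eq:BH}
\sup_{B_Q}|f-\pi|+[f-\pi]_Q\le C\{f\}_Q,\qquad \{f-\pi\}_Q=\{f\}_Q .
\end{equation}
Bounded overlap gives
\begin{equation}
\label{eq:sum}
\sum_{S\text{ of depth }a\text{ in }Q}\{f\}_S^2\le C\,2^{-a(2\sigma-1)}\{f\}_Q^2 .
\end{equation}
At the root, $[f]_\X+\{f\}_\X\le C\|f\|_{H^s}$.

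A \emph{move} replaces some points $y$ by points $y'$, and its \emph{effect} is the functional $\Delta=\sum(\delta_{y'}-\delta_y)$. The next lemma shows that a move can imitate any local functional of mass zero.

\begin{lemma}[Local Correction]
\label{lem:local}
There are constants $b_0\in\mathbb N$ and $C_2$ with the following property. Call a set with one point in each depth-$b_0$ descendant of $Q$ a \emph{group} in $Q$. Suppose that an ordered list of at least $C_2\|\lambda\|_Q$ groups in $Q$ is given. Then points of the first $\lceil C_2\|\lambda\|_Q\rceil$ groups can be moved within $Q$ so that
\[
|\lambda(f)+\Delta(f)|\le C\|\lambda\|_Q\{f\}_Q\qquad\text{for all } f.
\]
The new positions in a group are a measurable function of that group, its place in the list and $\lambda$. Two functionals $\lambda$ and $\lambda'$ lead to different positions for at most $C(1+\|\lambda-\lambda'\|_Q)$ points.
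\end{lemma}

\begin{proof}
Rescale so that $z_Q=0$ and $\rho_l=1$. Let $\pi_1,\dots,\pi_m$ be the nonconstant monomials in $\Pi$. Fix distinct points $\bar u_1,\dots,\bar u_K\in B(0,c_0/2)$ such that only the zero element of $\Pi$ vanishes at all of them. Define $\Phi:(\R^d)^K\to\R^m$ by $\Phi(u)_i=\sum_{k=1}^K\pi_i(u_k)$.

The derivative of $\Phi$ at $\bar u$ is surjective. Otherwise a nonconstant polynomial in $\Pi$ would have zero gradient at every $\bar u_k$. Let $A$ be a right inverse of this derivative, and apply the inverse function theorem to $(u,\zeta)\mapsto(u,\Phi(u+A\zeta)-\Phi(u))$. We obtain $\eta>0$ and a smooth map $u'=u'(u,\xi)$, defined for $\max_k|u_k-\bar u_k|\le\eta$ and $|\xi|_\infty\le\eta$, such that
\[
\Phi(u')-\Phi(u)=\xi,\qquad |u'-u|\le C|\xi|_\infty,\qquad u'\in B(0,c_0)^K.
\]
We may take $\eta$ smaller than half the separation of the $\bar u_k$. Choose $b_0$ so that descendants of depth $b_0$ have diameter at most $\eta$. In any group, the points that share such a descendant with $\bar u_1,\dots,\bar u_K$ are distinct and form an admissible $u$.

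Let $v=(\lambda(\pi_i))_{i\le m}$, so that $|v|_\infty\le C\|\lambda\|_Q$. Let $\tau_t$ clip each coordinate to $[-t,t]$, and put
\[
\xi_h=\tau_{(h-1)\eta}(v)-\tau_{h\eta}(v),\qquad h=1,2,\dots.
\]
Then $|\xi_h|_\infty\le\eta$, $\sum_h\xi_h=-v$ and $\sum_h|\xi_h|_\infty=|v|_\infty$. Also $\xi_h=0$ for $h>\lceil|v|_\infty/\eta\rceil$, which determines $C_2$.

Move group $h$ by $u'(\cdot,\xi_h)$. The functional $\lambda+\Delta$ then annihilates $\Pi$. The total displacement is at most $C|v|_\infty$, so $\|\lambda+\Delta\|_Q\le C\|\lambda\|_Q$. Applying $\lambda+\Delta$ to the function $f-\pi$ in \eqref{eq:BH} proves the error bound. Finally, a change of size $t$ in one coordinate of $v$ alters at most $t/\eta+2$ of the vectors $\xi_h$.
\end{proof}

Call a list of points in $Q$ \emph{$a$-regular} if, for each $a'\le a$, any $2^{a'}$ consecutive entries contain one point from each descendant of depth $a'$. The following lemma is the main step.

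\begin{lemma}[Branching Correction]
\label{lem:branch}
There are constants $\kappa\in(1,1/\theta)$ and $b_1\in\mathbb N$ with the following property. Let $Q$ have children $Q',Q''$ in either order, let $g\ge0$ be real, and put $a=\lceil\kappa g\rceil+b_1$. In any $a$-regular list of $2^a$ points in $Q$, at most $C2^g$ points can be moved within $Q$ so that
\[
\big|\tfrac12(P_{Q'}-P_{Q''})(f)+\Delta(f)\big|\le C2^{-\alpha g}\{f\}_Q\qquad\text{for all } f.
\]
\end{lemma}

\begin{proof}
Let $Q$ have level $j$. Integers $I\ge1$ and $q_1,\dots,q_I\ge0$ will be chosen below. For a proper descendant $S$ of $Q$, let $\hat S$ be its parent, and let $e_S$ be $+1$ if $S\subset Q'$ and $-1$ if $S\subset Q''$. Telescoping gives
\begin{equation}
\label{eq:tree}
\tfrac12(P_{Q'}-P_{Q''})
=\sum_{i=1}^I\ \sum_{S\text{ of depth }i}e_S2^{-i}(\delta_{z_S}-\delta_{z_{\hat S}})
+\sum_{S\text{ of depth }I}e_S2^{-I}(P_S-\delta_{z_S}).
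\end{equation}
Here the two terms at $z_Q$ cancel.

\paragraph{Dividing the branches:}
Fix $i$ and put $l=j+i+q_i$. For each $S$ of depth $i$, join the centres of the boxes of $\hat S$ and $S$ by a segment. This segment lies in the box of $\hat S$ and has length comparable to $\rho_{j+i}$. Cut it into at most $C2^{q_i/d}$ equal pieces of length comparable to $\rho_l$. Make them short enough that the images $x,x'$ under $T$ of the ends of a piece satisfy $|x-x'|\le C_0\rho_l$.

Then $\delta_{z_S}-\delta_{z_{\hat S}}$ is the sum of the functionals $\delta_{x'}-\delta_x$. Assign each of these to the cell $R$ of level $l$ that contains $x$. Both ends lie in $B_R$, so $\|\delta_{x'}-\delta_x\|_R\le C_0$. A cell $R$ receives pieces from at most two segments, and boundedly many from each. Hence the $i$th inner sum in \eqref{eq:tree} has the form $\sum_R\lambda_R$, where $\|\lambda_R\|_R\le C2^{-i}$ and $R$ ranges over at most $C2^{i+q_i/d}$ descendants of depth $i+q_i$.

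\paragraph{Correcting the pieces:}
A run of $2^{i+q_i+b_0}$ consecutive entries of the list supplies one group in every such $R$. So a bounded number of runs allows Lemma \ref{lem:local} to be applied to every $\lambda_R$. This moves at most $C2^{i+q_i/d}$ points. By Cauchy--Schwarz and \eqref{eq:sum}, the remaining error is at most
\[
C2^{-i}\sum_R\{f\}_R
\le C2^{-i}\,2^{(i+q_i/d)/2}\,2^{-(i+q_i)(\sigma-1/2)}\{f\}_Q
=C2^{-i\sigma-q_i\beta/d}\{f\}_Q .
\]
Since $\|P_S-\delta_{z_S}\|_S\le C_0$, the last sum in \eqref{eq:tree} is treated in the same way, with $I$ and $0$ in place of $i$ and $q_i$. We use disjoint runs for the $I+1$ sums. Up to constants, the error factor, the number of moved points and the number of entries needed are, respectively,
\begin{equation}
\label{eq:three}
2^{-I\sigma}+\sum_{i=1}^I2^{-i\sigma-q_i\beta/d},\qquad
2^I+\sum_{i=1}^I2^{i+q_i/d},\qquad
2^I+\sum_{i=1}^I2^{i+q_i}.
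\end{equation}

\paragraph{Choice of parameters:}
Since $d\ge2$, we have $(s-d)/\beta<1$. By hypothesis, $\beta\ne\sigma$.

Suppose that $\beta>\sigma$. Then $\alpha=\sigma$ and $d(\sigma/\beta)\theta=(s-d)/\beta<1$. Fix $\omega\in(\sigma/\beta,1)$ with $d\omega\theta<1$, and take
\[
\kappa=d\omega,\qquad I=\lfloor g\rfloor+1,\qquad q_i=\lceil d\omega(I-i)\rceil .
\]
Note that $\kappa>s/\beta>1$. Up to constants, the $i$th summands in \eqref{eq:three} are at most
\[
2^{-I\sigma}2^{-(\omega\beta-\sigma)(I-i)},\qquad 2^I2^{-(1-\omega)(I-i)},\qquad 2^{\kappa I}2^{-(\kappa-1)i}.
\]

Suppose instead that $\beta<\sigma$. Then $\alpha=\beta$ and $d\theta=(s-d)/\beta<1$. Fix $\omega\in(1,\sigma/\beta)$, and take
\[
\kappa=d,\qquad I=\lfloor\beta g/\sigma\rfloor+1,\qquad q_i=\lceil d\max\{g-\omega i,0\}\rceil .
\]
Up to constants, the summands are now at most
\[
2^{-\beta g}2^{-(\sigma-\omega\beta)i},\qquad 2^g2^{-(\omega-1)i}+2^i,\qquad 2^{dg}2^{-(d\omega-1)i}+2^i.
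\]

In both cases the sums are geometric, and the quantities in \eqref{eq:three} are at most $C2^{-\alpha g}$, $C2^g$ and $C2^{\kappa g}$. For a large constant $b_1$, all the runs fit in a list of length $2^a$. In particular each run has length at most $2^a$, so $a$-regularity applies to it.
\end{proof}

The last lemma is needed only for part (b). It adapts the Haar strategy of \cite{DFGR}, with Haar functions replaced by multiwavelets of the kind introduced in \cite{Alpert}.

\begin{lemma}[Self-Correcting Sampler]
\label{lem:sampler}
In every cell $S$ there is a random sequence $Y_1,Y_2,\dots$ such that
\[
\E\Big\|\sum_{i=1}^N\delta_{Y_i}-NP_S\Big\|_S^2\le C\qquad\text{for all } N.
\]
\end{lemma}

\begin{proof}
Let $V_{-1}$ be the constants. For $a\ge0$, let $V_a$ consist of the functions on $S$ that agree with an element of $\Pi$ on each descendant of depth $a$. By Lemma \ref{lem:cells} and equivalence of norms on $\Pi$,
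\begin{equation}
\label{eq:normeq}
\sup_R|\pi|^2\le CP_R(\pi^2)\qquad\text{for every cell } R \text{ and every } \pi\in\Pi .
\end{equation}
The complement of $V_{a-1}$ in $V_a\subset L^2(P_S)$ has an orthogonal basis $\Psi_a$ whose elements are each supported in one cell of depth $\max\{a-1,0\}$, with at most $\dim\Pi$ elements per cell. Normalise so that $\sup|\psi|=1$. Then \eqref{eq:normeq} gives $v_\psi:=P_S(\psi^2)\ge c2^{-a}$ for $\psi\in\Psi_a$.

Put $Z_\psi(N)=\sum_{i\le N}\psi(Y_i)$ and $t_a=(8(a+1)^2\dim\Pi)^{-1}$. Draw $Y_{N+1}$ from the distribution whose density with respect to $P_S$ is
\[
1-\sum_{a\ge0}4t_a\sum_{\psi\in\Psi_a}\operatorname{sgn}(Z_\psi(N))\,\psi .
\]
This function lies between $0$ and $2$ and has integral one. Given the past, $\psi(Y_{N+1})$ has mean $-4t_av_\psi\operatorname{sgn}Z_\psi(N)$ by orthogonality, and second moment at most $2v_\psi$.

For $|h|\le1$ we have $\cosh(x+h)\le(1+h^2)\cosh x+h\sinh x$. Also $|\sinh x|\ge\cosh x-1$. Therefore
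\[
\E\cosh(t_aZ_\psi(N+1))\le(1-2t_a^2v_\psi)\,\E\cosh(t_aZ_\psi(N))+4t_a^2v_\psi .
\]
By induction these expectations are at most $2$. Hence $\E Z_\psi(N)^2\le C(a+1)^4$.

By \eqref{eq:normeq}, the projections onto $V_a$ are uniformly bounded in the supremum norm. So the expansion $f=P_S(f)+\sum_a\sum_{\psi\in\Psi_a}\hat f_\psi\psi$ converges uniformly on $S$. From \eqref{eq:BH} and \eqref{eq:sum} when $a\ge1$, and from the definition of $[f]_S$ when $a=0$,
\[
\sum_{\psi\in\Psi_a}\hat f_\psi^2\le C2^a\operatorname{dist}_{L^2(P_S)}(f,V_{a-1})^2\le C2^{-a(2\sigma-1)}([f]_S+\{f\}_S)^2 .
\]
It follows that
\[
\Big\|\sum_{i\le N}\delta_{Y_i}-NP_S\Big\|_S\le C\sum_{a\ge0}2^{-a(\sigma-1/2)}\Big(\sum_{\psi\in\Psi_a}Z_\psi(N)^2\Big)^{1/2}.
\]
By Minkowski's inequality, the root mean square of the right side is at most $C\sum_a2^{-a(\sigma-1)}(a+1)^2$. This is finite because $\sigma>1$.
\end{proof}

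\begin{proof}[Proof of Theorem \ref{thm:upper} on convex domains]
We specify the scheme of Section \ref{subsec:scheme}. Two integer constants $b_2\ge\max\{b_0,b_1+1\}$ and $b_3\ge b_0+2$ are chosen below. Put $n_L=2^{L+b_3}$. Epoch $L\ge1$ consists of the times $n_L\le n<2n_L$. Before time $n_1$ no point is moved, and the claimed bounds hold there after enlarging the constants.

In part (a), put $J_L=(\eps/\theta)L$. In part (b), put $J_L=L$, and let an epoch $L_*\ge1$ continue for ever. We choose $L_*$ at the end, and no constant will depend on it.

\paragraph{The background sequence:}
Choose $y_1$ arbitrarily. For $l=0,1,\dots$ and $1\le i\le2^l$, place $y_{i+2^l}$ in the sibling of the level-$(l+1)$ cell that contains $y_i$. Then \eqref{eq:vdc} holds at every level.

In part (b), replace the subsequence that lies in each cell of level $L_*+b_2$ by the sequence of Lemma \ref{lem:sampler} for that cell. Then \eqref{eq:vdc} still holds for $l\le L_*+b_2$. Whenever \eqref{eq:vdc} holds up to level $j+a$, the background points in a cell of level $j$ form an $a$-regular list. The quantities $N_Q$, $\Lambda_Q$ and $H_Q$ always refer to the undisplaced background points.

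\paragraph{Points used for imbalances:}
Fix $\gamma\in(0,\theta)$ with $\kappa(\theta+\gamma)<1$. In epoch $L$, write $J=J_L$, and for $0\le j<L$ put
\[
g_j=\begin{cases}\theta(J-j)+\gamma\min\{j,J-j\},& j\le J,\\ 0,& j>J,\end{cases}
\qquad a_j=\lceil\kappa g_j\rceil+b_1 .
\]
For $j\le J$ we have
\[
j+a_j\le J-\big(1-\kappa(\theta+\gamma)\big)(J-j)+b_1+1 .
\]
Consequently $j+a_j\le L+b_2$ for all $j<L$, and $\sum_{j<L}2^{j+a_j}\le C2^L$. For large $b_3$ we can therefore choose disjoint intervals of indices in $[n_L/2,3n_L/4)$, one of length $2^{j+a_j}$ for each $j<L$.

The $j$th interval gives each cell $Q$ of level $j$ an $a_j$-regular list of $2^{a_j}$ points. In step 2 of the scheme, if $H_Q\ne0$, we apply Lemma \ref{lem:branch} to this list with $g=g_j$.

\paragraph{Points used at level $L$:}
Step 3 uses the indices in $[3n_L/4,n_L)$. In the final epoch of part (b), it uses those in $[3n_L/4,n]$ instead. In a cell $Q$ of level $L$, successive runs of $2^{b_0}$ of these points form an ordered list of groups. There are at least $2^{-b_0-3}N_Q$ complete groups. Indeed, in an ordinary epoch there are $2^{b_3-b_0-2}$ groups and $N_Q\le2^{b_3+1}$. In the final epoch, at least $N_Q/4\ge2^{b_0}$ of the points in $Q$ are available.

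To check that this is enough, sum over the descendants $S$ of depth $b_2$:
\begin{equation}
\label{eq:leaf}
\Lambda_Q=\sum_S\Lambda_S+\sum_S(N_S-2^{-b_2}N_Q)P_S .
\end{equation}
The coefficients in the second sum have modulus at most one and add to zero. Also $|\Lambda_S(f)|\le CN_S2^{-b_2/d}[f]_Q$. Hence
\[
\|\Lambda_Q\|_Q\le C(2^{-b_2/d}N_Q+2^{b_2}),
\]
with $C$ independent of $b_2$ and $b_3$. Since $N_Q\ge2^{b_3}$, choosing first $b_2$ and then $b_3$ large gives $C_2\|\Lambda_Q\|_Q\le2^{-b_0-3}N_Q$. So in step 3 we can apply Lemma \ref{lem:local} with $\lambda=\Lambda_Q$.

All indices used have already arrived. Different epochs use disjoint sets of indices, as do different cells within one epoch. The scheme is therefore well defined. Let $X_n$ be the multiset of current positions of the first $n$ points.

\paragraph{The state at time $n$:}
In epoch $L$, every cell of level $L-1$ receives a point during the first $2^{L-1}$ steps. From then on, all current corrections belong to epoch $L$. By induction, at any time in epoch $L$ the cells treated so far form a binary tree whose leaves partition $\X$ and have level $L-1$ or $L$.

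Each internal cell carries a correction for $H_Q$ and each leaf a correction for $\Lambda_Q$, made in epoch $L-1$ or $L$. These corrections are up to date, because $H_Q$ and $\Lambda_Q$ change only when $Q$ receives a point. Write $\Delta_Q$ for their effects. Iterating \eqref{eq:haar} gives
\begin{equation}
\label{eq:state}
\sum_{x\in X_n}\delta_x-nP=\sum_{Q\text{ internal}}(H_Q+\Delta_Q)+\sum_{Q\text{ leaf}}(\Lambda_Q+\Delta_Q).
\end{equation}

\paragraph{Bound on the error:}
Let $\|f\|_{H^s}\le1$. By Lemma \ref{lem:branch}, Cauchy--Schwarz and \eqref{eq:sum}, the internal cells of level $j$ last treated in epoch $L$ contribute at most $C2^{-\alpha g_j-j(\sigma-1)}$ to \eqref{eq:state}. Since $\alpha\theta=\sigma-1$, this equals
\[
C2^{-J(\sigma-1)}2^{-\alpha\gamma\min\{j,J-j\}}\quad\text{for } j\le J,
\qquad\text{and}\qquad C2^{-j(\sigma-1)}\quad\text{for } j>J.
\]
The sum over $j$ is at most $C2^{-J(\sigma-1)}$. The cells last treated in epoch $L-1$ obey the same bound, because $J_{L-1}\ge J_L-1$.

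By Lemma \ref{lem:local} and \eqref{eq:sum}, the leaves contribute at most
\[
C2^{-L(\sigma-1/2)}\Big(\sum_{Q\text{ leaf}}\|\Lambda_Q\|_Q^2\Big)^{1/2}.
\]
If $n<2n_L$, each leaf has $N_Q\le2^{b_3+2}$, and so $\|\Lambda_Q\|_Q\le C$. Otherwise we are in the final epoch of part (b), and every leaf has level $L_*$. In \eqref{eq:leaf} the counts $N_S$ are deterministic and $\|\Lambda_S\|_Q\le\|\Lambda_S\|_S$. Lemma \ref{lem:sampler} then gives $\E\|\Lambda_Q\|_Q^2\le C$.

There are at most $2^L$ leaves, and $J_L\le L$. Using (K1), we conclude that
\begin{equation}
\label{eq:error}
n\big(\E[D(X_n)^2]\big)^{1/2}\le C2^{-J_L(\sigma-1)} .
\end{equation}
In part (a) there is no randomness.

\paragraph{Bound on the removals:}
One step undoes and remakes at most one imbalance correction at each level. For $j\le J$ we have $g_j\le\theta J-(\theta-\gamma)j$. So these corrections change at most $C(2^{\theta J_L}+L)$ positions.

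If $n<2n_L$, the leaf corrections that are undone or made involve a bounded number of points. At later times in the final epoch, a leaf keeps the same ordered groups, and $\Lambda_Q$ changes by $0$ or by $\delta_{y_n}-P_Q$. Since $\|\delta_{y_n}-P_Q\|_Q\le2C_0$, the last assertion of Lemma \ref{lem:local} shows that a bounded number of positions change. The total number of removals in a step of epoch $L$ is thus at most
\begin{equation}
\label{eq:cost}
C(2^{\theta J_L}+L).
\end{equation}

\paragraph{Overall bound:}
In part (a), $2^{J_L}$ is comparable to $n^{\eps/\theta}$. Then \eqref{eq:cost} is $O(n^\eps)$ and \eqref{eq:error} is $O(n^{-\alpha\eps})$, as required.

In part (b), \eqref{eq:cost} is at most $C_32^{\theta L_*}$ for a constant $C_3$. If $r\ge C_32^\theta$, let $L_*$ be the largest integer for which this is at most $r$. Then $2^{J_L}$ is comparable to $\min\{n,r^{1/\theta}\}$, and \eqref{eq:error} is at most $C(n^{1-\sigma}+r^{-\alpha})$. If $r<C_32^\theta$, use the sequence of Lemma \ref{lem:sampler} for $S=\X$, with no removals. Its root mean square error is at most $C/n$, which suffices.
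\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} on Manifolds}
\label{ap:manifold}

Take a smooth triangulation of $\X$ and a spanning tree of its dual graph. Glue copies of the $d$-simplices only along the facets in that tree. Each new simplex is attached along one facet, so the result is a piecewise linear ball. Its interior consists of the open simplices and the open glued facets.

Identify this ball piecewise linearly with the cube. We obtain an injective Lipschitz map $T:(0,1)^d\to\X$ that is locally bi-Lipschitz with a uniform constant and whose image has full measure. Construct cells as in Lemma \ref{lem:cells}. The outer inclusion follows from the Lipschitz bound. For the inner inclusion, a path that starts at $z_Q$ and leaves $Q$ lifts to a path approaching the boundary of the box. Such a path has length at least $c\rho_l$.

Fix a large constant $l_0$. Give each cell $Q$ of level $l_0$ a normal coordinate chart at $z_Q$, with distortion at most two, that contains the coordinate ball $B_Q$. Use this chart to define balls, polynomials and seminorms for $Q$ and all its descendants. For cells of level less than $l_0$, put $\{f\}_Q=\|f\|_{H^s}$. Then \eqref{eq:sum} holds for all cells, while \eqref{eq:BH} and Lemmas \ref{lem:local} and \ref{lem:sampler} hold for cells of level at least $l_0$.

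In the proof of Lemma \ref{lem:branch}, the depths $I$ and $i+q_i$ are all at least a fixed positive multiple of $g$. Increase $g$ by a constant so that they are at least $l_0$. Lemma \ref{lem:local} is then applied only where it is valid, and only the constants in Lemma \ref{lem:branch} change.

Finally, start the scheme at epoch $l_0$, making all corrections at its first step. This involves a bounded number of points. In part (b), $r$ may be too small to allow $L_*\ge l_0$. In that case, visit the cells of level $l_0$ cyclically and use Lemma \ref{lem:sampler} in each, with no removals. The decomposition \eqref{eq:leaf}, with $Q=\X$ and $l_0$ in place of $b_2$, gives root mean square error at most $C/n$. The rest of the proof is unchanged. \qed

\subsection{Proofs of Propositions \ref{prop:stein} and \ref{prop:tails}}
\label{ap:props}

\begin{proof}[Proof of Proposition \ref{prop:stein}]
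The elements of $\K$ are the functions
\[
p^{-1}\nabla\cdot(pwu)=w\,\nabla\cdot u+(\nabla w+w\nabla\log p)\cdot u,
\]
where the components of $u$ lie in the space of $k_1$. The norm of such a function is the least norm of a representing $u$. The coefficients extend to functions in $C_c^\infty(\R^d)$, which proves (K1) in the Mat\'ern case. In the inverse multiquadric case, the reproducing property bounds every derivative of $u$ by a multiple of its norm. So (K1) holds for all $s$.

For (K2), take any ball $U$ with closure in $\X$, and fix $\varphi\in C_c^\infty(U)$ with $P(\varphi)=1$. For $f\in C_c^\infty(U)$, write
\[
f-P(f)=\big(f-P(f)\varphi\big)+P(f)(\varphi-1).
\]
The Bogovski\u{\i} operator maps each $h\in C_c^\infty(U)$ of integral zero to a field $v\in C_c^\infty(U)^d$ with $\nabla\cdot v=h$ and $\|v\|_{H^{s+1}}\le C\|h\|_{H^s}$ \cite{CM}. Apply it to $h=p(f-P(f)\varphi)$ and take $u=v/(pw)$. This shows that the first term lies in $\K$ with norm at most $C\|f\|_{H^s}$.

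On a smooth bounded domain, any function in $C^\infty(\overline\X)$ of integral zero is the divergence of a field $v\in C^\infty(\overline\X)^d$ that vanishes on the boundary. This follows from the regularity of the Stokes problem \cite[Ch.~I, \S2]{Temam}. Apply it to $p(\varphi-1)$. Since $\nabla w\ne0$ on $\partial\X$, the field $u=v/(pw)$ is smooth up to the boundary, and so extends to $H^{s+1}$. Thus $\varphi-1$ is a fixed element of $\K$. As $|P(f)|\le C\|f\|_{H^s}$, (K2) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tails}]
Let $\ell$ be the Lipschitz constant of $\nabla\log p$. Then
\[
p(y)\ge p(x)\exp\big(\nabla\log p(x)\cdot(y-x)-\ell|y-x|^2/2\big).
\]
Integrating over $y$ gives $|\nabla\log p(x)|^2\le2\ell\log(C/p(x))$. For large $n$, choose $x$ with $p(x)=1/n$ and put $h=(\log n)^{-1/2}$. On $B(x,2h)$ the density is then comparable to $1/n$.

If $X$ has no point in $B(x,h)$, a bump of height one supported in that ball has integration error at least $ch^d/n$. Otherwise, take a bump with values in $[0,1]$ that equals one on $B(x,h)$ and is supported in $B(x,2h)$. Its error is at least $(1-Ch^d)/n\ge1/(2n)$. By \eqref{eq:interp}, both bumps have $H^s$ norm at most $Ch^{d/2-s}$. In either case $D(X)\ge ch^{s+d/2}/n$.
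\end{proof}

\end{document}
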